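# A Variance Floor for Costly Bandits: A Short Proof of the `C3-GP` Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bandits in which a reward is revealed only for an action-dependent fee. The main theorem of Schur et al. [2026] bounds the regret of their algorithm `C3-GP` at rate $T^{2/3}$ in terms of a cost-adjusted information gain. We give a short proof from one observation: `C3-GP` never buys a label whose posterior variance is below a fixed floor. A single count then pays for all labels, and the burn-in needs no separate analysis. Like the original argument, ours loses a factor $\sqrt{\beta_T}$ in general, where $\beta_T$ is the confidence parameter. We remove this factor for finite action sets with the standard $\beta_T$, and for all action sets when a valid $\beta_T$ is quadrupled. A three-arm example shows that it cannot simply be dropped in every case. We also shorten the proofs of the minimax lower bound and the gap-dependent upper bound.

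## 1 INTRODUCTION

A system that relies on expert ratings or controlled trials pays for its feedback, and some of its actions are dearer to assess than others. It must decide which assessments to buy and when to stop buying them. Bandits with Costly Reward Observations (BwCRO) model this by adding the fees to the regret, which raises the minimax rate from $\sqrt T$ to $T^{2/3}$ [Tucker et al., 2023].

Schur et al. [2026] treat correlated actions with unequal fees. Their Theorem 4 bounds the regret of `C3-GP`, which first reduces uncertainty in a burn-in and then samples according to a cost-aware score. Their proof, the only one we know of, charges the two stages separately. It compares each main-phase loss with a weighted posterior variance. The weights involve the uncertainty left by the burn-in, which is estimated by cases according to how the burn-in ended.

**Contributions.** First, we prove their theorem, for the same algorithm and under the same assumptions, by showing that both stages obey one variance floor (Theorem 2). The complete argument is in Appendices A.1 and A.2. Second, we examine a factor $\sqrt{\beta_T}$ that occurs in the original proof but not in its statement. Corollary 3 removes it in two regimes, and Example 1 shows that the statement, read literally for arbitrary $\beta_T$, is false without such a qualification. Third, we prove their Theorems 5 and 6 without the original case analyses.

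## 2 PROBLEM SETTING

Let $\mathcal X$ have at least two elements, and let $f:\mathcal X\to\mathbb R$ be an unknown reward function with maximizer $x^*$. Write $r(x):=f(x^*)-f(x)$. A known cost function $c\ge0$ has infimum $c_{\min}$ and finite supremum $c_{\max}$.

In round $t\in[T]$, the learner plays $x_t$ and chooses $d_t\in\{0,1\}$. If $d_t=1$, it pays $c(x_t)$ and sees the *label* $y_t=f(x_t)+\varepsilon_t$, with independent, centered, $\sigma$-sub-Gaussian noise. Otherwise it sees nothing. The regret is
$$R_T:=\sum_{t=1}^T\big(r(x_t)+d_tc(x_t)\big).$$

In asymptotic statements, the kernel, costs, noise level and reward bound are fixed, and $\beta_T\ge1$. The notation $\tilde O$ also hides powers of $\log T$. Maxima used by an algorithm are assumed to be attained, and ties are broken arbitrarily.

## 3 PRELIMINARIES

**GP posterior notation.** Let $k\not\equiv0$ be a positive semidefinite kernel with $k(x,x)\le\kappa^2$, and set $V:=\sigma^2+\kappa^2$. The algorithms below buy their labels in an initial block of rounds. After labels at $x_1,\dots,x_t$, let $K_t:=(k(x_i,x_j))_{i,j\le t}$, $k_t(x):=(k(x_i,x))_{i\le t}$, and
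$$\mu_t(x):=k_t(x)^\top(K_t+\sigma^2I)^{-1}y_{1:t},\qquad \sigma_t^2(x):=k(x,x)-k_t(x)^\top(K_t+\sigma^2I)^{-1}k_t(x).$$
Within round $t$, we abbreviate the confidence bounds and their width by
$$u:=\mu_{t-1}+\sqrt{\beta_T}\,\sigma_{t-1},\qquad \ell:=\mu_{t-1}-\sqrt{\beta_T}\,\sigma_{t-1},\qquad w:=u-\ell\le2\kappa\sqrt{\beta_T}.$$
The confidence event $\mathcal E$ is that $\ell\le f\le u$ on $\mathcal X$ in every round.

**Cost-adjusted information gain.** For $S\subseteq\mathcal X$ and bounded $g\ge0$, following Schur et al. [2026], define
$$\gamma_T(S):=\sup_{x_{1:T}\in S^T}\tfrac12\log\det(I+\sigma^{-2}K_T),\qquad \Gamma_T(g):=\int_0^\infty\gamma_T(\{g\ge v\})\,dv,$$
with $\gamma_T(\emptyset):=0$ and $\gamma_T:=\gamma_T(\mathcal X)$. Our only tool is a standard counting bound, applied at each cost level.

**Lemma 1** (Counting labels)**.** *Suppose labels are bought in rounds $1,\dots,n$, where $n\le T$. For every $S\subseteq\mathcal X$,*
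$$\sum_{t\le n:\ x_t\in S}\sigma_{t-1}^2(x_t)\le2V\gamma_T(S).\tag{1}$$
*If $\sigma_{t-1}^2(x_t)\ge\theta>0$ for all $t\le n$, then at most $2V\gamma_T(S)/\theta$ labels lie in $S$, and the total fee is at most $2V\Gamma_T(c)/\theta$.*

## 4 THEORETICAL GUARANTEES

We state the results here and prove them in Appendix A.

### 4.1 RESULTS FOR `C3-GP`

We recall Algorithm 1 of Schur et al. [2026] in our notation.

> **Algorithm 1** `C3-GP`, with inputs $T,c,\beta_T,\bar\gamma_T,\bar\Gamma_T(c)$.
>
> **Burn-in.** For at most $\lceil T^{4/7}\rceil$ rounds, and while $\bar\gamma_T\max_x\sigma_{t-1}(x)>\bar\Gamma_T(c)$, label a maximizer of $\sigma_{t-1}$.
>
> **Threshold.** Let $\bar\sigma$ be the largest remaining posterior standard deviation, and set
> $$\lambda:=2\big(\beta_TV(\bar\sigma\bar\gamma_T+\bar\Gamma_T(c))/T\big)^{1/3}.$$
>
> **Main phase.** In each later round:
> 1. Choose $x^\ell\in\arg\max\ell$ and $x^u\in\arg\max u$.
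> 2. Set $D:=u(x^u)-\ell+c$, $\ \tilde D:=w+w(x^u)+c$, and $Q:=\tilde D/D$.
> 3. Set $\tilde s:=\sqrt Q\,(u-\ell(x^\ell))$ and $s:=\sqrt Q\,w$. Choose $\bar x\in\arg\max_{x\ne x^\ell}\tilde s(x)$.
> 4. If $\tilde s(\bar x)\ge\lambda$, label a maximizer $x_t$ of $s$ on $\{\bar x,x^\ell\}$. Otherwise play $x^\ell$ without labels until the horizon.

The rate in their Theorem 4 is
$$G_T:=T^{2/3}\big(\beta_T(\sigma^2+\kappa^2)\bar\Gamma_T(c)\big)^{1/3}.$$

**Theorem 2.** *Assume $|f|\le B$ and $c_{\min}>0$. Run Algorithm 1 with $\bar\gamma_T\ge\gamma_T$ and $\bar\Gamma_T(c)\ge\max\{\Gamma_T(c),c_{\min}\bar\gamma_T\}$. Put $a:=1+2B/c_{\min}$ and $\rho:=1+2\kappa\sqrt{\beta_T}/c_{\min}$. On $\mathcal E$, for every $T$ and every $\beta_T>0$,*
$$R_T\le2\Big[(1+\kappa/c_{\min})^{1/3}+a\rho\Big]G_T+\frac{2aV\Gamma_T(c)}{c_{\min}^2}.\tag{2}$$
*Moreover, $R_T=O(\sqrt{\beta_T}\,G_T)$ on $\mathcal E$, which is $\tilde O(G_T)$ for polylogarithmic $\beta_T$.*

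*Proof sketch.* The identity $\tilde D-D=u-\ell(x^u)$ gives both $Q(x^*)\ge1$ and $Q\le\rho$. By the first inequality, an unlabeled round loses at most $\lambda$. By the second, a main-phase label has variance at least $\lambda^2/(4\rho\beta_T)$. The burn-in test itself guarantees variance at least $c_{\min}^2$. One application of Lemma 1 therefore pays for every label.

**Corollary 3** (No additional factor)**.** *Under the same assumptions, $R_T=O(G_T)$ holds in each of the following cases:*

- *(i) for any $\mathcal X$, $k$ and $\beta_T$, on the event that $|f-\mu_{t-1}|\le\frac12\sqrt{\beta_T}\,\sigma_{t-1}$ in every round;*
- *(ii) on $\mathcal E$, if $\mathcal X$ is a fixed finite set and $\beta_T=O(\log^2T)$.*

The event in (i) is the confidence event for $\beta_T/4$. Running the algorithm with four times any valid confidence parameter thus gives $O(G_T)$ at the same confidence level. Part (ii) covers the usual finite-action choice $\beta_T=O(\log T)$ without any change.

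**Remark 1** (The leading constant)**.** *The dependence on $B$ and $c_{\min}$ can be confined to the lower-order term. If $\beta_T\ge1$ and $2V\gamma_T<c_{\min}^2T^{4/7}$, then the coefficient of $G_T$ in (2) may be replaced by $13\sqrt{\beta_T}$.*

**Example 1.** *Take three independent arms with $f\equiv0$, $c\equiv3/4$, $\sigma=\kappa=1$ and Gaussian noise. Run Algorithm 1 with $\bar\gamma_T=\gamma_T$, $\bar\Gamma_T(c)=\Gamma_T(c)$ and $1\le\beta_T\le T^{1/4}$. There is an absolute constant $C>0$ such that, for all large $T$, with positive probability both $\mathcal E$ holds and*
$$R_T\ge C\,\frac{\sqrt{\beta_T}}{\log T}\,G_T.$$

Thus $R_T=O(G_T)$ fails on part of $\mathcal E$ already for $\beta_T=\log^3T$. The threshold in Corollary 3(ii) is exact, and the factor in Theorem 2 is sharp up to $\log T$. The example concerns guarantees on all of $\mathcal E$. Its bad event may have very small probability.

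**Comparison to Schur et al. [2026].** Their theorem is printed as $R_T\in O(G_T)$ on $\mathcal E$. Their final inequality contains $4\sqrt{\beta_T}\bar\sigma\bar\gamma_T$, whereas $\lambda$ is tuned to $\bar\sigma\bar\gamma_T$, so it carries the same factor $\sqrt{\beta_T}$ as Theorem 2.

We keep their integration over cost levels, their comparison of $\tilde s$ with $s$, and their use of the stopping test at $x^*$. The floor makes three other parts unnecessary:

- the separate regret charge for the burn-in;
- the comparison of each loss with a weighted variance, and the two resulting sums;
- the case analysis bounding $\bar\sigma$.

The proof of Theorem 2 never uses the cap $\lceil T^{4/7}\rceil$, so it applies to any cap, including zero. It does not need $\bar\gamma_T=O(T^{4/7})$, which their estimate of $\bar\sigma$ uses when linearizing an exponential. Also, (2) has no counterpart to their term $T^{4/7}c_{\max}$.

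The matching lower bound, their Theorem 5, needs only one pair of instances.

**Theorem 4** (Minimax lower bound)**.** *Let $\mathcal X$ be finite, let $k$ be the delta kernel, and let $\sigma=1$ and $c\not\equiv0$. For every policy, there is an instance with unit-variance Gaussian rewards and means in $[0,1]$ on which*
$$\mathbb E[R_T]\ge\frac1{24}\min\bigg\{\Big(\frac{\Gamma_T(c)}{\log(1+T)}\Big)^{1/3}T^{2/3},\ T\bigg\}.$$

### 4.2 RESULTS FOR `GP-C-LUCB`

Their second algorithm chooses $x^\ell\in\arg\max\ell$ and $\bar x\in\arg\max_{x\ne x^\ell}u(x)$. It commits to $x^\ell$ if $u(\bar x)-\ell(x^\ell)\le v$. Otherwise it labels whichever of the two has the wider interval. Suppose $\Delta_{\min}:=\min_{x\ne x^*}r(x)>0$. Their cost-adjusted gaps can then be written as
$$\Delta_c(x)=\frac{r(x)+c(x)}{\max\{r(x),\Delta_{\min}\}^2}.$$

**Theorem 5.** *If $0\le v<\Delta_{\min}$, then on $\mathcal E$, `GP-C-LUCB` satisfies $R_T\le32\beta_TV\,\Gamma_T(\Delta_c)$.*

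This contains their Theorem 6, whose conditions on $v$ and $T$ imply $v<\Delta_{\min}$. The proof again uses a variance floor, now depending on the action.

## 5 RELATED WORK

The closest work is Schur et al. [2026], to whom the algorithms, complexity measures and rates are due. Tucker et al. [2023] obtain the $T^{2/3}$ rate for a constant fee, and Seldin et al. [2014] study a model in which observations of any arm can be bought.

Inequality (1) is the log-determinant bound of Srinivas et al. [2010] restricted to a subsequence, as in Lemma 8 of Schur et al. Counting the rounds with large variance is known as the elliptical potential count [Lattimore and Szepesvári, 2020, Exercise 19.3; Kim et al., 2022]. Cai et al. [2021] similarly count bad actions in GP bandits. Bedi et al. [2020] build a variance threshold into their algorithm. Our observation is that `C3-GP` already enforces one in both stages.

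The instances for Theorem 4 come from the classical minimax proof [Lattimore and Szepesvári, 2020, Chapter 15]. The interval argument for Theorem 5 follows ideas from best-arm identification [Kalyanakrishnan et al., 2012; Gabillon et al., 2012].

## 6 CONCLUSION AND FUTURE WORK

The guarantee for `C3-GP` rests on two properties: it commits only to a $\lambda$-optimal action, and it buys only labels of large variance. It would be interesting to know whether a modified score achieves $O(G_T)$ on all of $\mathcal E$ with a universal leading constant.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Let $A:=I+\sigma^{-2}K_n=LL^\top$ be the Cholesky factorization. The Schur complement formula gives $L_{tt}^2=1+\sigma^{-2}\sigma_{t-1}^2(x_t)$. For $J:=\{t\le n:x_t\in S\}$, we have $A_{JJ}\succeq L_{JJ}L_{JJ}^\top$, and $L_{JJ}$ is triangular. Since $z/V\le z/(\sigma^2+z)\le\log(1+z/\sigma^2)$ for $0\le z\le\kappa^2$,
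$$\frac1V\sum_{t\in J}\sigma_{t-1}^2(x_t)\le\sum_{t\in J}\log L_{tt}^2\le\log\det A_{JJ}\le2\gamma_T(S).$$
The last step holds because padding a sequence to length $T$ multiplies its determinant by pivots that are at least one. This proves (1) and the count. The total fee is
$$\int_0^\infty\#\{t\le n:c(x_t)\ge v\}\,dv\le2V\Gamma_T(c)/\theta.\qquad\square$$

### A.2 PROOF OF THEOREM 2

In every main-phase round, $D\ge c_{\min}$ and
$$Q(x)=1+\frac{u(x)-\ell(x^u)}{D(x)}\le1+\frac{w(x^u)}{D(x)}\le\rho.\tag{3}$$

**Unlabeled rounds.** On $\mathcal E$, we have $u(x^*)\ge f(x^*)\ge f(x^u)\ge\ell(x^u)$, so $Q(x^*)\ge1$ by the identity in (3). If the algorithm commits to $x^\ell\ne x^*$, then
$$0\le r(x^\ell)\le u(x^*)-\ell(x^\ell)\le\tilde s(x^*)<\lambda.$$
The unlabeled rounds therefore contribute at most $T\lambda$.

**Labeled rounds.** A burn-in label requires $\sigma_{t-1}(x_t)>\bar\Gamma_T(c)/\bar\gamma_T\ge c_{\min}$. Since $\ell(x^\ell)\ge\ell(\bar x)$, a main-phase label requires
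$$\lambda\le\tilde s(\bar x)\le s(\bar x)\le s(x_t)\le2\sqrt{\rho\beta_T}\,\sigma_{t-1}(x_t).\tag{4}$$
Hence every label has variance at least $\theta$, where $1/\theta:=c_{\min}^{-2}+4\rho\beta_T/\lambda^2$. A labeled round loses at most $2B+c(x_t)\le a\,c(x_t)$, so Lemma 1 gives
$$R_T\le T\lambda+2aV\Gamma_T(c)\Big(\frac{4\rho\beta_T}{\lambda^2}+\frac1{c_{\min}^2}\Big).$$

Because $0\le\bar\sigma\bar\gamma_T\le\kappa\bar\Gamma_T(c)/c_{\min}$, we have $2G_T\le T\lambda\le2(1+\kappa/c_{\min})^{1/3}G_T$. In particular,
$$\frac{4\beta_TV\bar\Gamma_T(c)}{\lambda^2}=\frac{4G_T^3}{(T\lambda)^2}\le G_T.\tag{5}$$
Substituting these bounds proves (2).

For the asymptotic form, if $V\bar\Gamma_T(c)\le T$, then $V\Gamma_T(c)\le G_T$ and (2) applies. Otherwise $G_T>T$, and the trivial bound $R_T\le(2B+c_{\max})T$ suffices. $\square$

### A.3 PROOF OF COROLLARY 3

(i) On the stated event, every $x$ satisfies
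$$\tfrac14w(x^u)\le u(x^u)-f(x^u)\le u(x^u)-\ell(x)+f(x)-f(x^u)\le D(x)+2B.$$
So (3) holds with the constant $1+4a$ in place of $\rho$, and the rest of Appendix A.2 is unchanged.

(ii) In the Gaussian model, the posterior variance is the least mean squared error of a linear estimate. Comparing with the sample average shows that it is at most $\sigma^2/n$ at an action with $n$ labels. Each action is therefore labeled at most $1+\sigma^2/\theta$ times. By (5),
$$R_T\le T\lambda+a\Big(1+\frac{\sigma^2}{c_{\min}^2}+\frac{\sigma^2\rho\,G_T}{V\bar\Gamma_T(c)}\Big)\sum_xc(x).$$
Repeating one action with $k(x,x)>0$ shows that $\bar\Gamma_T(c)\ge c_{\min}\gamma_T=\Omega(\log T)$. Since $\rho=O(\log T)$, the right side is $O(G_T)$. $\square$

### A.4 PROOF OF REMARK 1

Integrating (1) over the sets $\{g\ge v\}$ gives the weighted form used by Schur et al.:
$$\sum_{t\le n}g(x_t)\sigma_{t-1}^2(x_t)\le2V\Gamma_T(g).\tag{6}$$
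By Lemma 1 with floor $c_{\min}^2$, the burn-in loses at most the last term of (2) and lasts at most $2V\gamma_T/c_{\min}^2<T^{4/7}$ rounds. It therefore ends through its test, so $T\lambda\le2^{4/3}G_T$.

For the main phase we use their per-round estimate. Posterior variances do not increase and $s(x_t)\ge\lambda$, so on $\mathcal E$,
$$r(x_t)+c(x_t)\le D(x_t)\le\frac{\tilde D(x_t)w(x_t)^2}{\lambda^2}\le\frac{4\beta_T}{\lambda^2}\big(c(x_t)+4\sqrt{\beta_T}\bar\sigma\big)\sigma_{t-1}^2(x_t).$$
By (1), (6) and the definition of $\lambda$, these losses sum to at most $4\sqrt{\beta_T}\,T\lambda$. Add $T\lambda$ for the unlabeled rounds and use $5\cdot2^{4/3}<13$. $\square$

### A.5 PROOF OF EXAMPLE 1

An arm with $n$ labels has variance $1/(n+1)$ and width $w_n:=2\sqrt{\beta_T/(n+1)}$. Since $2^{-1/2}<3/4<1$, the burn-in labels each arm exactly once. Also $\gamma_T\asymp\log T$, so $\lambda^3\asymp\beta_T\log T/T$ and $G_T\asymp T\lambda$. Take $T$ large enough that $\sqrt2\lambda<1/4$.

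First suppose that, in each main-phase round, $u\equiv0$ and $x^u$ is a least-labeled arm. As long as that arm has one label,
$$\ell=-w,\qquad \tilde s=w(x^\ell)\sqrt{1+\frac{w_1}{w+c}},\qquad s=w\sqrt{1+\frac{w_1}{w+c}}.$$
Across arms, $\ell$ and $\tilde s$ are strictly decreasing in $w$, while $s$ is strictly increasing. Thus $x^\ell$ and $\bar x$ have the two largest label counts, and the next label goes to the smaller of these counts. The sorted counts are successively
$$(1,1,1),\ (2,1,1),\ (2,2,1),\ (3,2,1),\ \dots$$
In particular, one arm keeps a single label, and $w(\bar x)\le\sqrt2\,w(x^\ell)$.

Let $n$ be the largest count. We claim that $\tilde s(\bar x)>\lambda$ whenever $w_n^2w_1\ge\lambda^2$. This is immediate if $w_n\ge\lambda$. Otherwise $w(\bar x)+c<1$, so $\tilde s(\bar x)^2>w_n^2w_1\ge\lambda^2$. Labeling therefore continues while $n+1\le4\sqrt2\,\beta_T^{3/2}/\lambda^2$, and
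$$R_T\ge\tfrac34\min\big\{T,\ 4\sqrt2\,\beta_T^{3/2}\lambda^{-2}-1\big\}\asymp\frac{\sqrt{\beta_T}}{\log T}\,G_T.\tag{7}$$
Here $\beta_T\le T^{1/4}$ ensures that the second entry of the minimum is $o(T)$.

To obtain an event of positive probability, fix $\eta>0$. Require the upper confidence bound of each arm to lie in $(\eta,2\eta)$ after its first label, and in $(0,\eta)$ after each later label. Each updated bound is a nonconstant affine function of fresh Gaussian noise, so this event has positive probability. On it, $x^u$ has one label whenever some arm does in the main phase.

There are finitely many count vectors. With $w(x^u)=w_1$ fixed, the scores are continuous in $u$. The comparisons above between unequal counts, and with $\lambda$, are strict. They therefore persist for small $\eta$, and so does (7). Finally, $2\eta<w_T$ ensures $\ell\le0\le u$ throughout, which is $\mathcal E$. $\square$

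### A.6 PROOF OF THEOREM 4

Let $C:=\sum_xc(x)$ and $\Delta:=\min\{1/2,(C/T)^{1/3}\}$. Let $z$ be a cheapest arm, so that $\sum_{x\ne z}c(x)\ge C/2$.

In instance $0$, arm $z$ has mean $\Delta$ and all other arms have mean zero. Choose $z'\ne z$ with the smallest expected number $n$ of labels in this instance. Instance $1$ raises the mean of $z'$ to $2\Delta$. Write $P_i$ for the law of the transcript and $R^{(i)}$ for the expected regret in instance $i$. The chain rule gives $y:=\mathrm{KL}(P_0,P_1)=2n\Delta^2$. The fees alone give
$$R^{(0)}\ge nC/2\ge T\Delta y/4.$$

Let $A$ be the event that $z$ is played at most $T/2$ times. The regret is at least $T\Delta/2$ on $A$ in instance $0$, and on $A^c$ in instance $1$. The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_0,P_1)}$. Hence $R^{(0)}+R^{(1)}\ge T\Delta e^{-y}/4$, and
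$$2R^{(0)}+R^{(1)}\ge\frac{T\Delta}4(y+e^{-y})\ge\frac{T\Delta}4.$$
One of the two instances thus has expected regret at least $T\Delta/12$.

For the delta kernel, a sequence with counts $n_x$ has $\det(I+K_T)=\prod_x(1+n_x)$. So $\gamma_T(S)\le\frac12|S|\log(1+T)$, and integration gives $C\ge2\Gamma_T(c)/\log(1+T)$. $\square$

### A.7 PROOF OF THEOREM 5

Committing to $x^\ell\ne x^*$ would give $\Delta_{\min}\le u(x^*)-\ell(x^\ell)\le v$, which is impossible. Unlabeled rounds therefore incur no regret.

In a labeled round, $\ell(\bar x)\le\ell(x^\ell)<u(\bar x)$. The confidence intervals of $x^\ell$ and $\bar x$ thus overlap, and their union is an interval of length at most $2w(x_t)$. It contains $f(x^\ell)$, $f(\bar x)$ and $\max u$, hence also $f(x^*)$. Both gaps are therefore at most $2w(x_t)$, and at least one of them is at least $\Delta_{\min}$. This gives the floor
$$\max\{r(x_t),\Delta_{\min}\}\le4\sqrt{\beta_T}\,\sigma_{t-1}(x_t).$$
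Consequently $r(x_t)+c(x_t)\le16\beta_T\Delta_c(x_t)\sigma_{t-1}^2(x_t)$, and (6) with $g=\Delta_c$ completes the proof. $\square$
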